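\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bc}{\beta_{\rm cold}}
\newcommand{\bh}{\beta_{\rm hot}}
\newcommand{\qc}{q_{\rm cold}}
\newcommand{\qh}{q_{\rm hot}}
\newcommand{\eps}{\varepsilon}

\title{Recurrence without Convergence in the\\ Two-Clustering Regime of Causal Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the recurrence theorem of \textit{Nguyen et al., Two-Clustering Regime of Token Dynamics in Causal Attention (NeurIPS 2026)} can be improved when the weights have no limit in depth. We take identity queries and keys, a symmetric value matrix with distinct eigenvalues $\lambda_1>\dots>\lambda_d$, $\lambda_1>0$, and a bounded, layer-dependent inverse temperature. If $\lambda_d\ge0$, a token whose predecessors have converged to the dominant directions $\pm\xi_{\max}$ returns to one of them from almost every initial position, under every schedule. However, it need not converge. Whenever $\lambda_2>0$, every window of temperatures in the two-cluster range, however narrow, contains a smooth schedule with arbitrarily small derivative under which convergence fails for a sufficiently long sequence. On an open set of inputs, all earlier tokens converge exponentially, while the last token leaves its cluster infinitely often and climbs to a fixed height. With a wide window, five tokens suffice if $\lambda_2/\lambda_1<2/3$ and six suffice otherwise. Both numbers are optimal in dimension two. Finally, if $\lambda_2<0$, a periodic schedule destroys recurrence itself on an open set.
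\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} passes a sequence of tokens through many attention layers. When depth is read as time, the tokens become interacting particles on a sphere, and their tendency to form clusters can be studied with the tools of dynamical systems \cite{emergence,perspective}.

Generative models use causal attention, in which a token is unaffected by its successors. Karagodin, Polyanskiy and Rigollet \cite{kpr} conjectured that, for constant weights and a value matrix with distinct positive eigenvalues, almost every input ends in two clusters at the top eigenvectors $\pm\xi_{\max}$. Nguyen, Pham, Do, Nguyen and Vo \cite{source} obtained a partial result under a block condition on the query--key matrix. They allow the weights to depend on depth, provided that they converge. Yi \cite{yi} then disproved the general conjecture with constant weights that violate the block condition.

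This leaves the other main hypothesis of \cite{source}, the convergence of the weights. We show that two-clustering fails without it, even for identity queries and keys, a constant value matrix, and a temperature that is almost constant. Table~\ref{tab:comparison} places this result among its predecessors.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Parameters}&\textbf{Initial Data}&\textbf{Theoretical Results}\\
\midrule
\cite{kpr}&Constant, $V=I_d$&Almost every&One cluster\\
\cite{abella}&Time-dependent&One hemisphere&One cluster\\
\cite{source}&Convergent, block $Q^\top K$&Predecessors converge&Recurrence to $\pm\xi_{\max}$\\
\cite{yi}&Constant, block condition fails&Open set&Sinks away from $\pm\xi_{\max}$\\
\midrule
Here&$Q=K=I_d$, $V\succeq0$, any $\beta(t)$&Predecessors converge&Recurrence almost everywhere\\
&$Q=K=I_d$, $\lambda_2>0$, designed $\beta(t)$&Open set&\textbf{Recurrence, no convergence}\\
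&$Q=K=I_d$, $\lambda_2<0$, periodic $\beta(t)$&Open set&No recurrence\\
\bottomrule
\end{tabular}
\caption{Long-time results for causal attention. The last three rows concern diagonal $V$ with distinct eigenvalues and $\lambda_1>0$.}
\label{tab:comparison}
\end{table}

\subsection{Background -- Layer-Dependent Temperature and Recurrent Collapse}

Let $d\ge2$. With identity queries and keys, the tokens $x_1,\dots,x_L\in\Sph^{d-1}$ obey
\begin{equation}\label{eq:model}
x_k'=\mathbf P_{x_k}\Big(\sum_{j\le k}a_{kj}Vx_j\Big),\qquad
a_{kj}=\frac{e^{\beta(t)\,x_k\cdot x_j}}{\sum_{i\le k}e^{\beta(t)\,x_k\cdot x_i}},
\end{equation}
where $\mathbf P_xv=v-(x\cdot v)x$. A \emph{schedule} is a continuous inverse temperature $\beta(t)$, $t\ge0$, with values in a compact subset of $(0,\infty)$. Unless stated otherwise we make the following assumption.

\begin{assumption}[Constant symmetric value matrix]\label{ass:V}
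$V=\diag(\lambda_1,\dots,\lambda_d)$ with $1=\lambda_1>\lambda_2>\dots>\lambda_d$. We write $\rho=\lambda_2$.
\end{assumption}

A rotation and a rescaling of depth bring any symmetric matrix with distinct eigenvalues and $\lambda_1>0$ to this form. Thus $\xi_{\max}=e_1$, and we call $\pm e_1$ the \emph{poles}.

Theorem~4.2 of \cite{source} concerns a token whose predecessors converge to poles. It states that, apart from exceptional trajectories, this token approaches a pole along a sequence of depths. In the notation of that paper, \eqref{eq:model} has a query--key matrix proportional to $\beta(t)I_d$. It therefore meets every requirement of their Assumption~4.1, including the block condition and $V'(t)\to0$, except that $\beta(t)$ need not converge. We ask whether recurrence survives, and whether it implies convergence.

\subsection{Our main contributions}

\begin{itemize}
\item \textbf{An arbitrarily small variation prevents convergence.} For $0<\rho<1$, every window of temperatures in the two-cluster range contains a schedule under which, for a suitable length $L$ and an open set of inputs, the limit set of the last token is an arc issuing from a pole (Theorem~\ref{thm:window}).

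\item \textbf{An exact token threshold.} For $0<\rho<1$ and a suitable wide window, the same behavior occurs with five tokens if $\rho<2/3$ and with six otherwise. For $d=2$, shorter sequences converge almost everywhere under every schedule (Theorem~\ref{thm:count}).

\item \textbf{The range of validity of recurrence.} For $V\succeq0$ and convergent predecessors, recurrence in \eqref{eq:model} holds almost everywhere with no assumption of convergence or slow variation (Theorem~\ref{thm:recurrence}). For every $V$ with $\rho<0$ it can fail on an open set (Theorem~\ref{thm:trap}).
\end{itemize}

\paragraph{Why earlier constructions do not apply.}
The counterexamples of \cite{yi} are stable equilibria away from the poles. Our system has none when $V\succeq0$: at any constant temperature, almost every input converges to poles (Corollary~\ref{cor:frozen}). Moreover, trajectories of the last token move apart whenever they leave a pole, so an open set of them must be brought back together between excursions.

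\paragraph{Our approach.}
We use the \emph{error-to-transverse ratio} of \cite{source}, which compares the remaining error of the earlier tokens with the distance of the last token from the axis. That paper studies the case in which the ratio tends to zero. We make it oscillate. At low temperature the last token approaches its pole faster than its predecessors do. It forgets its own initial position, and its displacement is set by their error. At high temperature its pole is unstable, and this inherited displacement grows to a fixed size. The use of geometrically lengthening phases to amplify a decaying input goes back to Perron \cite{perron}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:window} presents the main example and Section~\ref{sec:count} the token threshold. Section~\ref{sec:recurrence} treats recurrence, and Section~\ref{sec:example} gives explicit parameters. Complete proofs are in the appendix. They do not rely on the theorems of \cite{source}.

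\section{Recurrent Excursions under a Small Change of Temperature}\label{sec:window}

\begin{definition}
A solution of \eqref{eq:model} has \emph{recurrent excursions of height} $\Theta\in(0,\pi)$ if $x_1,\dots,x_{L-1}$ converge exponentially to poles and the set of limit points of $x_L(t)$ is the arc
\[
\{-\cos\theta\,e_1+\sin\theta\,e_2:\ 0\le\theta\le\Theta\}.
\]
\end{definition}

Such a token returns to $-e_1$ at arbitrarily large depths but never settles there. For $0<\rho<1$ put
\[
\beta_\star=\tfrac12\log\frac1{1-\rho}.
\]

\begin{theorem}[Every window of temperatures -- See Theorem~\ref{thm:general}]\label{thm:window}
Let $V$ satisfy Assumption~\ref{ass:V} with $0<\rho<1$. Let $J\subset(\beta_\star,\infty)$ be a nonempty open interval, $\eps>0$ and $k_0\in\mathbb N$. There exist $L$, an angle $\Theta_0>0$, and a smooth schedule with values in $J$ whose first $k_0$ derivatives are bounded by $\eps$, with the following property:
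\begin{itemize}
\item[\rm(E)] for every nonempty open interval $I\subset(0,\Theta_0)$, there is a nonempty open set of initial conditions in $(\Sph^{d-1})^L$ whose solutions have recurrent excursions with height in $I$.
\end{itemize}
\end{theorem}

The mechanism can be read from one formula. Suppose that a token and its predecessors sit at poles, with $p$ of them (itself included) at its own pole and $n$ at the opposite one. Its linear rate of attraction in the direction $e_2$ is
\begin{equation}\label{eq:mu}
\mu(p,n;q)=\frac{p-nq-\rho}{p+nq},\qquad q=e^{-2\beta}.
\end{equation}
The first token opposite to $x_1$ has rate at most $\mu(1,1;q)$, with equality if it is $x_2$. This rate is positive exactly when $\beta>\beta_\star$. So Theorem~\ref{thm:window} covers the whole \emph{two-cluster range}, in which a configuration occupying both poles can be a hyperbolic sink.

Because of the term $\rho$ in \eqref{eq:mu}, the rates of two tokens can cross as $q$ varies. We choose the cluster labels so that the last token is faster than its slowest predecessor at one temperature, and slower and unstable at another. Such a crossing can be placed in any window.

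\section{The Number of Tokens Needed to Break Convergence}\label{sec:count}

A wide window allows a very short sequence. Define
\[
L_\star(\rho)=\begin{cases}5,&0<\rho<2/3,\\ 6,&2/3\le\rho<1.\end{cases}
\]

\begin{theorem}[Sharp token threshold]\label{thm:count}
Let $V$ satisfy Assumption~\ref{ass:V} with $0<\rho<1$.
\begin{enumerate}
\item[\rm(a)] Let $d\ge2$ and $L=L_\star(\rho)$. For every $\Theta_0\in(0,\pi/2)$, there is a smooth schedule with property {\rm(E)}.
\item[\rm(b)] Let $d=2$ and $L<L_\star(\rho)$. For every schedule and almost every initial condition, every token converges to a pole.
\end{enumerate}
\end{theorem}

Appending tokens does not affect the earlier ones. Hence, in the plane, two-clustering holds almost everywhere under all schedules if and only if $L<L_\star(\rho)$. The value $2/3$ is the point at which the rates $\mu(2,3;q)$ and $\mu(1,1;q)$ cease to cross for $q\in(0,1)$.

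\section{Return to the Dominant Direction on a Rapidly Moving Hill}\label{sec:recurrence}

Nguyen et al.\ compare the last token to a ball on a hill with a moving summit, and suggest that a rapidly moving summit can trap it away from the poles. Their Proposition~E.3 traps one trajectory. For scalar scores and nonnegative values, no motion can trap a set of positive measure. In the next theorem only, $V$ may depend on depth.

\begin{theorem}[Recurrence under every schedule]\label{thm:recurrence}
In \eqref{eq:model}, let $\beta(t)$ be any schedule. Let $V(t)=\diag(\lambda_1(t),\dots,\lambda_d(t))$ be continuous and bounded, with $\lambda_d(t)\ge0$ and $\inf_{t,i}(\lambda_i(t)-\lambda_{i+1}(t))>0$. Fix initial positions for which $x_1,\dots,x_{L-1}$ converge to poles.
\begin{enumerate}
\item[\rm(a)] For almost every $x_L(0)$, a pole is a limit point of $x_L(t)$.
\item[\rm(b)] If a pole is a limit point of $x_L(t)$, then all limit points lie in the open hemisphere centered at that pole.
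\end{enumerate}
\end{theorem}

For $V\succeq0$, part (b) shows that the angle $\pi/2$ in Theorem~\ref{thm:count}(a) is optimal. Part (a) also gives the baseline against which Theorem~\ref{thm:window} should be read.

\begin{corollary}[Constant temperature]\label{cor:frozen}
If $V$ satisfies Assumption~\ref{ass:V}, $\lambda_d\ge0$, and $\beta>0$ is constant, then for every $L$ and almost every initial condition all tokens converge to poles.
\end{corollary}

Trapping by rapid motion does occur as soon as the second eigenvalue is negative, a case that \cite{source} permits.

\begin{theorem}[Sharpness of nonnegativity]\label{thm:trap}
Let $V$ satisfy Assumption~\ref{ass:V} with $\rho<0$, and let $L>4-\rho$. There are a smooth periodic schedule and a nonempty open set of initial conditions for which $x_1,\dots,x_{L-1}$ converge to poles and neither pole is a limit point of $x_L$.
\end{theorem}

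\begin{remark}[Limitations]
The switching depths in Theorems~\ref{thm:window} and~\ref{thm:count}(a) are tuned, and we make no claim about typical schedules. The open sets may be small, and so may the height $\Theta_0$ for a narrow window. The optimality of $L_\star$ is proved only for $d=2$. We do not decide whether recurrence holds under every schedule when $\lambda_2\ge0>\lambda_d$.
\end{remark}

\section{A Worked Example with Five Tokens}\label{sec:example}

Take $V=\diag(1,1/3)$ and the inverse temperatures $\bc=\log3$ and $\bh=\frac12\log\frac53$. Table~\ref{tab:example} lists the exact rates \eqref{eq:mu} for the labels $+,-,+,+,-$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Token&1&2&3&4&5\\
Pole&$+$&$-$&$+$&$+$&$-$\\
$(p,n)$&$(1,0)$&$(1,1)$&$(2,1)$&$(3,1)$&$(2,3)$\\
\midrule
Cold, $q=1/9$&$2/3$&$1/2$&$14/19$&$23/28$&$4/7$\\
Hot, $q=3/5$&$2/3$&$1/24$&$16/39$&$31/54$&$-2/57$\\
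\bottomrule
\end{tabular}
\caption{Rates of attraction in the five-token example.}
\label{tab:example}
\end{table}

The first four tokens are attracted to their poles at every layer, and token 2 is always the slowest of them. Token 5 is faster than token 2 in the cold layers, since $4/7>1/2$, and is repelled in the hot layers. Theorem~\ref{thm:general} therefore gives it recurrent excursions on an open set of inputs.

\section{Conclusion}

For identity queries and keys and distinct positive values, the recurrence found by Nguyen et al.\ needs no limit of the weights, but convergence can fail under an arbitrarily small variation of the temperature. The cause is the error of the earlier tokens. Although it decays exponentially, it determines the height of infinitely many excursions of a later token.

\newpage
\appendix
\begin{center}
{\Large\bf Appendix of ``Recurrence without Convergence in the\\ Two-Clustering Regime of Causal Attention''}
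\end{center}

\section{Related Works}

\paragraph{Clustering in Causal Attention}
The reduced equation for the last token, the suppression of all but one transverse direction, and the separation of trajectories on a moving hill are ideas of \cite{source}. We derive again the versions that we need. The closest counterexamples are those of Yi \cite{yi}, who also shows that the constant in the block condition is sharp as a uniform bound. Those examples have constant weights, violate that condition, and converge. Ours satisfy the condition, and the main ones do not converge.

\paragraph{Persistent Motion in Attention Dynamics}
Oscillating clusters occur in linear attention \cite{li}. Periodic orbits and numerical evidence of chaos are known for self-attention with unrestricted constant matrices \cite{mj}. In our examples with $V\succeq0$, every constant temperature gives convergence almost everywhere.

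\paragraph{Non-Autonomous Stability}
Perron \cite{perron} constructed a triangular system in which a decaying coordinate destabilizes another one whose coefficient oscillates in $\log t$. Our schedule uses the same effect. The additional work is to produce it from the temperature alone, and to show that the amplification stops at a fixed height on an open set. Theorem~\ref{thm:trap} is a stabilization by averaging in the manner of Kapitza \cite{kapitza}. The cone argument in Section~\ref{app:recurrence} is standard in stable manifold theory.

\section{Setting and Leading Dynamics}

Write $x_k=(y_k,z_k)$, where $y_k=x_k\cdot e_1$ and $z_k=(z_{k,2},\dots,z_{k,d})$. Let $W=\diag(\lambda_2,\dots,\lambda_d)$.

\subsection{Equations near the poles}

The transverse part of \eqref{eq:model} is exactly
\begin{equation}\label{eq:z}
z_k'=(a_{kk}W-\gamma_k)z_k+\sum_{j<k}a_{kj}Wz_j,\qquad
\gamma_k=\sum_{j\le k}a_{kj}\,x_k\cdot Vx_j .
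\end{equation}
Fix a \emph{word} $s\in\{+,-\}^L$. Token $k$ has \emph{type} $(p_k,n_k)$, where $p_k=\#\{j\le k:s_j=s_k\}$ and $n_k=k-p_k$. Bars denote values at the configuration $x_j=s_je_1$. Thus $\bar a_{kj}$ is $1/(p_k+n_kq)$ if $s_j=s_k$ and $q/(p_k+n_kq)$ otherwise, and
\[
\bar\gamma_k=\frac{p_k-n_kq}{p_k+n_kq},\qquad
\mu_k(\beta):=\bar\gamma_k-\rho\,\bar a_{kk}=\mu(p_k,n_k;q).
\]
Let $M_k=\max_{j\le k}|z_j|$. If $s_jy_j>0$ for all $j\le k$, then $|y_j-s_j|\le|z_j|^2$. Hence, uniformly for $\beta$ in a compact set,
\begin{equation}\label{eq:quad}
a_{kj}=\bar a_{kj}+O(M_k^2),\qquad \gamma_k=\bar\gamma_k+O(M_k^2).
\end{equation}

\begin{lemma}[Comparison of rates]\label{lem:rates}
Let $\rho,q\in(0,1)$, $p\ge1$ and $n\ge0$.
\begin{enumerate}
\item[\rm(i)] $\mu(p,n;q)$ lies in $(-1,1)$, is strictly increasing in $p$, and is strictly decreasing in $n$.
\item[\rm(ii)] If $n\le p$ and $(p,n)\ne(1,1)$, then $\mu(p,n;q)>\mu(1,1;q)$.
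\item[\rm(iii)] $\mu(2,n;q)-\mu(1,1;q)$ has the sign of $\rho-(2-2\rho)q$ if $n=3$, and of $\rho-(4-3\rho)q$ if $n=4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from
\[
\mu=1-\frac{2nq+\rho}{p+nq}=\frac{2p-\rho}{p+nq}-1 .
\]
Part (ii) follows from (i) and $\mu(p,p;q)=(1-q-\rho/p)/(1+q)$. The difference in (iii) has the sign of $(4-\rho)(1+q)-(2-\rho)(2+nq)$.
\end{proof}

\subsection{The reduced system for the last token}

Place $N_+$ predecessors at $e_1$ and $N_-$ at $-e_1$. We call the resulting equation for $x_L$ the \emph{reduced system}. Away from the poles write $x_L=(y,\sqrt{1-y^2}\,\omega)$ with $|\omega|=1$, and put
\[
h=\omega\cdot W\omega,\qquad Z=e^\beta+N_+e^{\beta y}+N_-e^{-\beta y},\qquad a=e^\beta/Z\ge1/L .
\]
Since $\lambda_1-x_L\cdot Vx_L=(\lambda_1-h)(1-y^2)$, the reduced system is
\begin{equation}\label{eq:reduced}
y'=(1-y^2)F(\beta,y,h),\qquad \omega'=a(W\omega-h\omega),
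\end{equation}
where
\[
F(\beta,y,h)=\frac{(\lambda_1-h)\,y\,e^\beta+\lambda_1\big(N_+e^{\beta y}-N_-e^{-\beta y}\big)}{Z}.
\]
These formulas also hold for a time-dependent diagonal $V$. If the predecessors are within distance $\eps$ of their poles, the true vector field of $x_L$ differs from the reduced one by $O(\eps)$ in $C^1(\Sph^{d-1})$.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\beta\ge0$, $0\le h\le\lambda_1$ and $|y|\le1$, then $\partial_yF\ge(\lambda_1-h)/L$.
\end{lemma}

\begin{proof}
Let $X$ take the values $-1,0,1$ with probabilities $N_-e^{-\beta y}/Z$, $a$, $N_+e^{\beta y}/Z$. Let $U$ take the corresponding values $-\lambda_1$, $(\lambda_1-h)y$, $\lambda_1$. Then $F=\mathbb E\,U$, and for every real $h$,
\begin{equation}\label{eq:cov}
\partial_yF=a(\lambda_1-h)+\beta\operatorname{Cov}(U,X).
\end{equation}
Under the hypotheses $U$ is a nondecreasing function of $X$, so the covariance is nonnegative.
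\end{proof}

Under Assumption~\ref{ass:V}, the reduced system on the circle $x_L=-\cos\theta\,e_1+\sin\theta\,e_2$ reads
\begin{equation}\label{eq:theta}
\theta'=\sin\theta\;F(\beta,-\cos\theta,\rho),\qquad\text{and}\qquad F(\beta,-1,\rho)=-\mu(N_-+1,N_+;q).
\end{equation}

\section{The Main Result in General Form}

\begin{definition}[Crossing condition]
Let $0<\rho<1$. A word $s$ with $s_L=-$ and numbers $0<\bh<\bc$ satisfy the \emph{crossing condition} if, for some $m<L$,
\begin{enumerate}
\item[(C1)] $\mu_m<\mu_k$ on $[\bh,\bc]$ for every $k<L$ with $k\ne m$;
\item[(C2)] $0<\mu_m(\bc)<\mu_L(\bc)$;
\item[(C3)] $\mu_L(\bh)<\min\{0,\mu_m(\bh)\}$.
\end{enumerate}
\end{definition}

Condition (C3) gives $N_-+1-\rho<N_+$, so $N_+>N_-$ and $F(\beta,0,\rho)>0$. By (C2), \eqref{eq:theta} and Lemma~\ref{lem:mono}, the function $F(\bc,-\cos\theta,\rho)$ has a unique zero $\theta_*$ in $(0,\pi)$, and $\theta_*<\pi/2$. This is the summit of the hill in the cold layers.

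\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:V} and the crossing condition hold. Let $b:\R\to[\bh,\bc]$ be smooth, equal to $\bh$ on $(-\infty,0]$ and to $\bc$ on $[\sigma,\infty)$. There is a smooth schedule, made of constant stretches joined by translated or reflected copies of $b|_{[0,\sigma]}$, that has property {\rm(E)} with $\Theta_0=\theta_*$.
\end{theorem}

We prove this in Section~\ref{app:excursions}. First we deduce the two statements of the main text.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The window $J$ corresponds to an open interval $J'\subset(0,1-\rho)$ of values of $q$. Choose positive integers $P,N$ with $q_0=(P-\rho)/N\in J'$. Then $P<N$ and
\[
\mu(P,N;q)=\frac{q_0-q}{q_0+q+\rho/N}.
\]
Since $\mu(1,1;q_0)>0$, we can choose $\qc<q_0$ in $J'$ such that $\mu(P,N;q)<\mu(1,1;q)$ on $[\qc,q_0]$. Since $\rho>0$, there is a rational $r\in(\qc,q_0)$ with
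\[
\frac{r-\qc}{r+\qc}>\mu(P,N;\qc).
\]
Pick $\qh\in(r,q_0)$. Take integers $N'>P'>N$ with $P'/N'=r$, so that $\mu(P',N';q)=(r-q-\rho/N')/(r+q)$. For large $N'$,
\[
\mu(P',N';\qc)>\mu(P,N;\qc)>0,\qquad \mu(P',N';\qh)<0<\mu(P,N;\qh).
\]
With exponents denoting repetition, consider the word
\[
(+-)^{P-1}\ (+)^{N-P+1}\ (-)^{N-P+1}\ (+-)^{P'-N-1}\ (+)^{N'-P'+1}\ (-).
\]
Its last token has type $(P',N')$. Let $m$ be the first token of the third block, which has type $(P,N)$. The other tokens of that block have types $(p,N)$ with $p>P$. Every remaining token has $n\le p$. Lemma~\ref{lem:rates}(i),(ii) gives (C1), and the displayed inequalities give (C2) and (C3). Apply Theorem~\ref{thm:general} with $b(\tau)=b_1(\tau/\sigma)$, where $b_1$ is a fixed profile of length one and $\sigma$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Use the word $(+)(-)(+)^{n-1}(-)$ with $n=L_\star-2\in\{3,4\}$, and let $m=2$. Token $m$ has type $(1,1)$ and the last token has type $(2,n)$. Lemma~\ref{lem:rates}(ii) gives (C1) on any window.

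By Lemma~\ref{lem:rates}(iii), condition (C2) holds for all small $\qc$. At $q=1$ the two expressions in that lemma equal $3\rho-2$ and $4\rho-4$, and $\mu(2,n;1)<0$. So (C3) holds for $\qh$ close to $1$. Finally, for each fixed $y<0$ we have $F(\beta,y,\rho)<0$ for all large $\beta$. Hence $\theta_*\to\pi/2$ as $\bc\to\infty$.
\end{proof}

\section{The Excursion Mechanism}\label{app:excursions}

This section proves Theorem~\ref{thm:general}. All schedules take values in $[\bh,\bc]$, and $\mu_k$ abbreviates $\mu_k(\beta(t))$.

\paragraph{Key Ideas.}
We run the linearized system and end each hot stretch when its last coordinate reaches $1$. The true predecessors follow the linearized ones up to a factor $\alpha$ determined by their initial positions. Every cold stretch passes this factor to the last token and erases the effect of its previous excursion. All excursions therefore approach one curve, indexed by $\alpha$.

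\subsection{The schedule}

Put $\nu=-\mu_L(\bh)>0$ and $\mu_0=\mu_m(\bc)$, and fix $\mu'\in(\mu_0,\mu_L(\bc))$. Define
\[
\chi=1-\frac{\max\{0,-\mu_m(\bh)\}}{\nu}\in(0,1],\qquad
g=\frac{\chi\mu_0}{4(1+1/\nu)},\qquad
S(t)=\int_0^t\mu_m .
\]
Given $A>0$, let $\zeta_k=0$ for $k<m$, let $\zeta_m=Ae^{-S}$, and solve
\[
\zeta_k'=-\mu_k\zeta_k+\rho\sum_{j<k}\bar a_{kj}\zeta_j,\qquad \zeta_k(0)=0\qquad(m<k\le L).
\]
Write $\zeta=\zeta_L$ and $\varphi=\rho\sum_{j<L}\bar a_{Lj}\zeta_j$, so that $\zeta'=-\mu_L\zeta+\varphi$.

All $\zeta_k$ are nonnegative. By (C1) and induction on $k$, the functions $e^S\zeta_k$ with $k<L$ are bounded. For every schedule we therefore have
\begin{equation}\label{eq:phi}
C^{-1}e^{-S}\le\varphi\le Ce^{-S},\qquad \zeta(t)\ge C^{-1}e^{-S(t)}\quad(t\ge1).
\end{equation}
The lower bound on $\varphi$ comes from the term $j=m$. The bound on $\zeta$ follows by integrating over $[t-1,t]$, since $|\mu_k|<1$. In this subsection $C$ may depend on $V,s,b,A$, but not on the schedule.

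Let $G\ge2+2/(\mu'-\mu_0)$. Start with $t_0=\max\{1,\sigma\}$ and $\beta=\bc$ on $[0,t_0+\sigma]$. Given $t_{n-1}$, put $T_n=Gt_{n-1}$ and continue as follows.
\begin{enumerate}
\item Keep $\beta=\bc$ on $[t_{n-1}+\sigma,2T_n]$.
\item Set $\beta(t)=b(2T_n+\sigma-t)$ on $[2T_n,2T_n+\sigma]$.
\item Keep $\beta=\bh$ until the first time $t_n$ at which $\zeta=1$. Write $H_n=[2T_n+\sigma,t_n]$.
\item Set $\beta(t)=b(t-t_n)$ on $[t_n,t_n+\sigma]$.
\end{enumerate}

\begin{lemma}\label{lem:schedule}
For each $A>0$ and all sufficiently large $G$, this schedule is well defined, and:
\begin{enumerate}
\item[\rm(i)] $S(t)\ge gt$ for all $t\ge0$;
\item[\rm(ii)] $\zeta\le Ce^{-S}$ on $[T_n,2T_n+\sigma]$;
\item[\rm(iii)] $|H_n|\to\infty$, and $\zeta(t_n+\tau)\to e^{\nu\tau}$ for every $\tau\le0$;
\item[\rm(iv)] $\displaystyle\sup_{[T_n,t]}\zeta^2+\int_{T_n}^t\zeta^2\le C\zeta(t)^2+o(1)$ as $n\to\infty$, uniformly for $t\in H_n$.
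\end{enumerate}
\end{lemma}

\begin{proof}
Assume inductively that (i) holds up to time $t_{n-1}+\sigma$. Then $\zeta(t_{n-1}+\sigma)$ is bounded independently of $n$ and $G$. For $n=1$ this follows from $\mu_L(\bc)>0$, and for $n>1$ from $\zeta(t_{n-1})=1$ and $\varphi\le C$.

On the cold stretch $S'=\mu_0\ge g$. So (i) persists there, and $\mu_0T_n\le S(2T_n)\le2T_n$. Apply Lemma~\ref{lem:forget} from the time $t_{n-1}+\sigma\le2t_{n-1}$. It gives (ii) on $[T_n,2T_n]$, and Gronwall's inequality extends this over the transition. In particular $\zeta(2T_n+\sigma)<1$ if $G$ is large.

On the hot stretch $\zeta'=\nu\zeta+\varphi\ge\nu\zeta$. Thus $t_n$ is finite, and \eqref{eq:phi} gives $\nu|H_n|\le S(2T_n)+C$. Since $S'\ge-(1-\chi)\nu$ on $H_n$, every $t\in[2T_n,t_n+\sigma]$ satisfies
\[
S(t)\ge\chi S(2T_n)-C\ge\chi\mu_0T_n-C,\qquad
gt\le2g(1+1/\nu)T_n+C=\tfrac12\chi\mu_0T_n+C .
\]
As $T_n\ge G$, a large $G$ closes the induction.

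Both $\zeta(2T_n+\sigma)$ and $\sup_{H_n}\varphi$ tend to zero, so the equation $\zeta'=\nu\zeta+\varphi$ gives (iii). On $H_n$ the function $\zeta$ increases and $(\zeta^2)'\ge2\nu\zeta^2$. Together with (i) and (ii), this gives (iv).
\end{proof}

\subsection{The earlier tokens}

For $r>0$, let $\mathcal B_r$ be the open set of initial positions of the first $L-1$ tokens with $s_ky_k>0$ and $|z_k|<r$.

\begin{lemma}\label{lem:earlier}
There is $r>0$, independent of $A$, such that the following holds for every schedule with $S(t)\ge gt$. Solutions starting in $\mathcal B_r$ keep $s_ky_k>0$, and there is a bounded continuous function $\alpha:\mathcal B_r\to\R$ with
\[
z_k(t)=\alpha\,\zeta_k(t)\,e_2+o\big(e^{-S(t)}\big)\qquad(k<L),
\]
uniformly on $\mathcal B_r$. The range of $\alpha$ contains $[0,r/(4A)]$.
\end{lemma}

\begin{proof}
Put $Y_k=e^Sz_k$ for $k<L$. While the tokens stay in their hemispheres, \eqref{eq:z} and \eqref{eq:quad} give
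\begin{equation}\label{eq:Y}
Y_{k,i}'=-\big(\mu_k-\mu_m+\bar a_{kk}(\rho-\lambda_i)\big)Y_{k,i}
+\lambda_i\sum_{j<k}\bar a_{kj}Y_{j,i}+O\big(e^{-2gt}|Y|^3\big).
\end{equation}
The linear part is triangular with bounded coefficients. Its diagonal entry vanishes for $(k,i)=(m,2)$, and all other diagonal entries are at most a fixed negative number. In the linear system, the variables with $k<m$ or $i\ge3$ thus decay exponentially, $Y_{m,2}$ has an integrable input, and the remaining variables stay bounded. So the forward evolution operator is bounded by a constant $C_0$ independent of the schedule. Variation of constants yields
\[
|Y(t)|\le C_0|Y(0)|+C\int_0^te^{-2g\tau}|Y(\tau)|^3\,d\tau .
\]
For small $r$, a continuity argument gives $|Y(t)|\le2C_0|Y(0)|<1/2$ for all $t$. In particular the tokens stay in their hemispheres.

The remainder in \eqref{eq:Y} now decays exponentially, uniformly on $\mathcal B_r$. So do the variables with $k<m$ or $i\ge3$, and hence so does $Y_{m,2}'$. Therefore $\alpha=A^{-1}\lim_{t\to\infty}Y_{m,2}(t)$ is a uniform limit of continuous functions. For $m<k<L$, the difference $D_k=Y_{k,2}-\alpha e^S\zeta_k$ satisfies
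\[
D_k'=-(\mu_k-\mu_m)D_k+\rho\sum_{j<k}\bar a_{kj}D_j+o(1).
\]
Since $D_j\to0$ uniformly for $j\le m$, induction gives the same for all $k<L$.

Finally, start with $z_m=r'e_2$, where $0\le r'\le r/2$, and all other $z_k=0$. The tokens before $m$ stay at their poles, so \eqref{eq:Y} gives $A\alpha=r'+O(r'^3)$. For small $r$, the intermediate value theorem gives the last claim.
\end{proof}

\subsection{The limiting excursion}

Consider \eqref{eq:theta} for $\tau\in\R$, with $\beta=b(\tau)$. For $\tau\le0$ it is an autonomous equation $\theta'=w(\theta)$ with $w(\theta)=\nu\theta+O(\theta^3)$. By Lemma~\ref{lem:mono}, $w$ is positive on $(0,\pi)$ and has a simple zero at $\pi$. Hence
\[
\psi(\theta)=\theta\exp\int_0^\theta\Big(\frac{\nu}{w(u)}-\frac1u\Big)du
\]
is an increasing homeomorphism from $(0,\pi)$ onto $(0,\infty)$. It satisfies $\psi'w=\nu\psi$, and $\psi(\theta)/\theta\to1$ as $\theta\to0$.

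For $\alpha>0$, let $\theta_\alpha$ be the solution with $\psi(\theta_\alpha(\tau))=\alpha e^{\nu\tau}$ for $\tau\le0$, and put
\[
x^\alpha=-\cos\theta_\alpha\,e_1+\sin\theta_\alpha\,e_2 .
\]
The map $\alpha\mapsto\theta_\alpha(\sigma)$ is an increasing homeomorphism onto $(0,\pi)$. Define $\alpha_*$ by $\theta_{\alpha_*}(\sigma)=\theta_*$.

For $\alpha<\alpha_*$, the solution $\theta_\alpha$ increases from $0$ on $(-\infty,0]$ and decreases to $0$ on $[\sigma,\infty)$. Its height $\Theta(\alpha)=\max_{[0,\sigma]}\theta_\alpha$ is continuous in $\alpha$, tends to $0$ as $\alpha\to0$, and is at least $\theta_\alpha(\sigma)$. So $\Theta$ takes every value in $(0,\theta_*)$ on $(0,\alpha_*)$.

Neither $\alpha_*$ nor $r$ depends on $A$ or $G$. We now fix $A=r/(4\alpha_*)$, and then $G$ as in Lemma~\ref{lem:schedule}. This determines the schedule.

\subsection{The last token forgets its past}

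\begin{lemma}\label{lem:reset}
There is $\eta\in(0,1/4)$ such that the following holds for large $n$. Suppose that the earlier tokens start in $\mathcal B_r$, and that $|x_L(T)+e_1|<\eta$ for some $T\in[t_{n-1}+\sigma,2t_{n-1}]$. Let $t\in H_n$ satisfy $\zeta(t)\le\eta$. Then $y_L<0$ on $[T,t]$, and
\begin{align}
\sup_{[T,t]}|z_L|&\le|z_L(T)|+C\zeta(t)+o(1),\label{eq:apriori}\\
z_L(t)&=\zeta(t)\big(\alpha e_2+O(\zeta(t)^2)+o(1)\big).\label{eq:reset}
\end{align}
Here $o(1)\to0$ as $n\to\infty$, and all error terms are uniform in the solution, in $T$ and in $t$.
\end{lemma}

\begin{proof}
The constants below do not depend on $\eta$. Let $f=\sum_{j<L}a_{Lj}Wz_j$. By Lemma~\ref{lem:earlier}, \eqref{eq:quad} and \eqref{eq:phi}, as long as $y_L<0$ we have
\begin{equation}\label{eq:f}
f=\varphi\,\big(\alpha e_2+O(M_L^2)+o(1)\big),\qquad |f|\le C\varphi .
\end{equation}

\emph{Step 1: the cold stretch.} Let $\eta$ be small and $n$ large. While $y_L<0$ and $|z_L|\le2\eta$, equations \eqref{eq:z} and \eqref{eq:quad} and the inequality $W\preceq\rho I$ give
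\[
|z_L|'\le-\mu'|z_L|+Ce^{-S}
\]
almost everywhere. Lemma~\ref{lem:forget} shows that $|z_L|\le|z_L(T)|+o(1)<2\eta$, so these conditions hold on all of $[T,2T_n]$. The same lemma gives
\begin{equation}\label{eq:mid}
|z_L(T_n)|\le Ce^{-S(T_n)}\le C\zeta(T_n).
\end{equation}

\emph{Step 2: comparison with $\zeta$.} Define
\[
E(u,\tau)=\exp\int_\tau^u(a_{LL}W-\gamma_L),\qquad \bar E(u,\tau)=\exp\Big(-\int_\tau^u\mu_L\Big).
\]
Since $W$ is diagonal, we have the exact formulas
\begin{equation}\label{eq:duhamel}
\begin{aligned}
z_L(u)&=E(u,T_n)z_L(T_n)+\int_{T_n}^uE(u,\tau)f(\tau)\,d\tau,\\
\zeta(u)&=\bar E(u,T_n)\zeta(T_n)+\int_{T_n}^u\bar E(u,\tau)\varphi(\tau)\,d\tau .
\end{aligned}
\end{equation}
The matrix $E(u,\tau)$ is diagonal and positive. Its largest entry belongs to $e_2$ and, while $y_L<0$, equals $\bar E(u,\tau)\exp O(\int_\tau^uM_L^2)$.

Suppose that $y_L<0$ on $[T_n,u]$ and $\int_{T_n}^uM_L^2\le1$. Then \eqref{eq:f}--\eqref{eq:duhamel} give $|z_L(u)|\le C\zeta(u)$. The earlier tokens are within $O(e^{-S})$ of their poles, so \eqref{eq:phi} gives $M_L(u)\le C\zeta(u)$ as well. For $u\le t$, Lemma~\ref{lem:schedule}(iv) now yields
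\begin{equation}\label{eq:small}
\sup_{[T_n,u]}M_L^2+\int_{T_n}^uM_L^2\le C\zeta(t)^2+o(1).
\end{equation}
For small $\eta$ and large $n$ the right side is below $1/2$. By continuity, both suppositions and \eqref{eq:small} hold up to $u=t$. With Step 1, this proves \eqref{eq:apriori}.

\emph{Step 3: the initial terms are negligible.} We have $\zeta(t)\ge\bar E(t,2T_n)\zeta(2T_n)$. By \eqref{eq:phi} and Lemma~\ref{lem:schedule}(ii),
\[
\frac{\bar E(t,T_n)\zeta(T_n)}{\zeta(t)}
\le C\bar E(2T_n,T_n)\,e^{S(2T_n)-S(T_n)}
=Ce^{-(\mu_L(\bc)-\mu_0)T_n}\longrightarrow0 .
\]
So at $u=t$ both initial terms in \eqref{eq:duhamel} are $o(\zeta(t))$. By \eqref{eq:f} and \eqref{eq:small}, the first integral equals the second one multiplied by $\alpha e_2+O(\zeta(t)^2)+o(1)$. This proves \eqref{eq:reset}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Given $I$, choose $0<\alpha_1<\alpha_2<\alpha_*$ with $\Theta([\alpha_1,\alpha_2])\subset I$. By Lemma~\ref{lem:earlier} and the choice of $A$, the set
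\[
\mathcal B'=\{\alpha_1<\alpha<\alpha_2\}\subset\mathcal B_r
\]
is open and nonempty. Fix $R_0\ge\sigma$ such that $|x^\alpha(\tau)+e_1|<\eta/2$ for all $\tau\ge R_0$ and $\alpha\in[\alpha_1,\alpha_2]$. Call a solution \emph{$n$-good} if its earlier tokens start in $\mathcal B'$ and $|x_L(t_n+R_0)+e_1|<\eta$.

\medskip\noindent\textbf{Claim.} For every $R>0$, uniformly over $(n-1)$-good solutions,
\[
\sup_{|\tau|\le R}|x_L(t_n+\tau)-x^\alpha(\tau)|\longrightarrow0\qquad(n\to\infty).
\]

\noindent\textit{Proof of the Claim.} Take any sequence of such solutions with $n\to\infty$. The curves $x_L(t_n+\cdot)$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly on $\R$ to a curve $x=(y,z)$, and their parameters converge to some $\alpha\in[\alpha_1,\alpha_2]$. It suffices to show that $x=x^\alpha$.

The earlier tokens converge uniformly to their poles, and $\beta(t_n+\cdot)=b$ on intervals that exhaust $\R$. So $x$ solves the reduced system with $\beta=b$. Lemma~\ref{lem:reset} with $T=t_{n-1}+R_0$ and Lemma~\ref{lem:schedule}(iii) give
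\[
y(\tau)\le0,\qquad z(\tau)=e^{\nu\tau}\big(\alpha e_2+O(e^{2\nu\tau})\big)\qquad\text{whenever }e^{\nu\tau}<\eta .
\]
In the reduced system each coordinate of $z$ solves a homogeneous linear equation. Thus $z\cdot e_2>0$ for all $\tau$. For $i\ge3$, the ratio $|z\cdot e_i|/(z\cdot e_2)$ is nonincreasing and tends to $0$ as $\tau\to-\infty$, so it vanishes. Hence $x$ is described by a solution $\theta\in(0,\pi)$ of \eqref{eq:theta}. The quantity $e^{-\nu\tau}\psi(\theta(\tau))$ is constant for $\tau\le0$ and tends to $\alpha$ as $\tau\to-\infty$. Therefore $\theta=\theta_\alpha$, which proves the Claim.

\medskip
Taking $R=R_0$, we find $n_0$ such that for $n>n_0$ every $(n-1)$-good solution is $n$-good. Let $\mathcal U$ be the set of initial conditions of $n_0$-good solutions. It is open. It is nonempty because, for fixed earlier tokens, $x_L(0)\mapsto x_L(t_{n_0}+R_0)$ is a diffeomorphism of the sphere.

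Consider a solution starting in $\mathcal U$. Its earlier tokens converge to their poles at rate $O(e^{-gt})$. It is $n$-good for all $n\ge n_0$, so $x_L(t_n+\cdot)\to x^\alpha$ locally uniformly. Hence the limit set of $x_L$ contains the arc of height $\Theta(\alpha)\in I$, and the intervals $[t_n-R,t_n+R]$ produce no other limit points. For large $R$, estimate \eqref{eq:apriori} shows that on $[t_{n-1}+R,\,t_n-R]$ we have $y_L<0$ and
\[
|z_L|\le\sin\theta_\alpha(R)+Ce^{-\nu R}+o(1).
\]
Letting $R\to\infty$ shows that the limit set is exactly the arc. \qed

\section{Recurrence for Arbitrary Schedules}\label{app:recurrence}

In this section and the next, $c$ denotes a positive constant independent of time.

\begin{proof}[Proof of Theorem~\ref{thm:recurrence}]
(a) Suppose that no pole is a limit point. Then $u=\operatorname{artanh}y$ eventually lies in $[-R,R]$ for some integer $R$. On $[-R,R]\times\Sph^{d-2}$ the equation is
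\[
u'=F(\beta,\tanh u,h)+o(1),\qquad \omega'=a(W\omega-h\omega)+o(1),
\]
with errors tending to zero in $C^1$.

\emph{Step 1: one transverse direction survives.} For $d\ge3$, the function $\Lambda(\omega)=-\sum_ii\,\omega_i^2$ satisfies
\[
\Lambda'=2a\sum_{i<j}(j-i)(\lambda_i-\lambda_j)\omega_i^2\omega_j^2+o(1)\ge c\sum_{i<j}\omega_i^2\omega_j^2-o(1).
\]
By Lemma~\ref{lem:lyap}, $\omega\to\pm e_\ell$ for some $\ell\ge2$. For $d=2$ this is automatic.

\emph{Step 2: the exceptional set is null.} Near $\omega=\pm e_\ell$ use the coordinates $u$ and $(\omega_i)_{i\ne\ell}$. At $\omega=\pm e_\ell$ the Jacobian of the reduced system is diagonal, with entries $(1-y^2)\partial_yF$ and $a(\lambda_i-\lambda_\ell)$. By Lemma~\ref{lem:mono} and the spectral gaps, the entries for $u$ and for $i<\ell$ are at least $c$. Those for $i>\ell$ are at most $-c$.

Choose a convex box $\{|u|\le R,\ |\omega_i|\le\eta\text{ for }i\ne\ell\}$ so thin that, for large $t$, the true Jacobian in it is within $c/2$ of such a diagonal matrix in operator norm. Consider two solutions that stay in this box for all $t\ge T$, where $T$ is large. Split their difference as $\Delta=(\Delta_+,\Delta_-)$ according to the signs above. By the mean value formula,
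\[
\big(|\Delta_+|^2-|\Delta_-|^2\big)'\ge c|\Delta|^2\ge c\big(|\Delta_+|^2-|\Delta_-|^2\big).
\]
Since $\Delta$ is bounded, $|\Delta_+(T)|\le|\Delta_-(T)|$. The positions at time $T$ of these solutions thus form a closed set that meets each line in the $u$ direction at most once. This set is null, and so is its preimage under the flow. A countable union over $R$, $\ell$, the sign and integers $T$ proves (a).

(b) We have $y'=(1-y^2)F+o(1)$, and by symmetry we may assume $N_+\ge N_-$. If $N_+>N_-$, the formula for $F$ gives $F\ge c$ for $y\ge-c$, uniformly in $t$ and $h$. Then either $y\ge-c$ at arbitrarily late times, in which case $y\to1$, or $y<-c$ for all large $t$. If $N_+=N_-$, then $yF\ge cy^2$, so a solution that has a pole as a limit point converges to it. In every case (b) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frozen}]
We use induction on $L$, starting with no predecessors. Fix convergent predecessors. The reduced vector field is $Z^{-1}$ times the spherical gradient of
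\[
\Lambda(x)=\tfrac12e^\beta\,x\cdot Vx+\beta^{-1}\big(N_+e^{\beta y}+N_-e^{-\beta y}\big).
\]
By \eqref{eq:reduced}, a critical point other than a pole has $\omega=\pm e_\ell$ and $F(\beta,y,\lambda_\ell)=0$. By Lemma~\ref{lem:mono} there are finitely many. Along the true solution $\Lambda'\ge c|\nabla\Lambda|^2-o(1)$, so $x_L$ converges by Lemma~\ref{lem:lyap}. By Theorem~\ref{thm:recurrence}(a), the limit is a pole for almost every $x_L(0)$. Fubini's theorem completes the induction.
\end{proof}

\section{Short Sequences in the Plane}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
We prove the following statement by induction on $k\le L$. For almost every initial condition the first $k$ tokens converge to poles, with errors $O(\eps(t))$, where $\eps$ is positive for large $t$ and
\[
\eps\to0,\qquad \eps'/\eps=-\mu_*+o(1).
\]
Here $\mu_*=\mu(1,0;q(t))$ if only one pole is occupied, and $\mu_*=\mu(1,n;q(t))$ for some $n\ge1$ otherwise. For $k=1$ the ratio $z_1/y_1$ is a constant multiple of $\eps=e^{-(1-\rho)t}$, provided $y_1(0)\neq0$.

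Fix $k-1$ tokens with this property. By Theorem~\ref{thm:recurrence}, almost every trajectory of token $k$ eventually stays in the open half-circle around one pole. By symmetry it suffices to treat $-e_1$. Let $\mu(t)$ be the rate \eqref{eq:mu} of token $k$ at that pole.

With $v=\tan(\theta/2)\in(-1,1)$, equation \eqref{eq:theta} and Lemma~\ref{lem:mono} give
\[
v'=v\,\Phi(t,v)+w(t,v),\qquad |w|+|\partial_vw|\le C\eps,
\]
where $\Phi=F(\beta,-\frac{1-v^2}{1+v^2},\rho)$ satisfies
\[
-\mu\le\Phi\le-\mu+Cv^2,\qquad cv^2\le v\,\partial_v\Phi\le Cv^2 .
\]
Where $v\ne0$, the inverse error-to-transverse ratio $\varrho=|v|/\eps$ obeys
\begin{equation}\label{eq:ratio}
\varrho'/\varrho=\Phi+\mu_*+o(1)+O(1/\varrho).
\end{equation}

\noindent\textbf{Claim.} At most two solutions satisfy all of the following: $v\ne0$ for large $t$, $\limsup|v|>0$, and $\int^t\varrho^{-1}=o\big(\int^tv^2\big)$.

\smallskip\noindent\textit{Proof of the Claim.} Since $v$ is Lipschitz, $\limsup|v|>0$ implies $\int^\infty v^2=\infty$. Suppose that $0<v<\tilde v$ are two such solutions, and put $D=\log(\tilde v/v)$. Between them, the derivative of $\Phi+w/v$ with respect to $\log v$ is at least $cv^2-C/\varrho$, evaluated at the lower solution. Thus $D'\ge(cv^2-C/\varrho)D$, and $D\to\infty$. This contradicts $D\le\log(1/v)$ and $\limsup v>0$. The same argument applies to negative solutions, which proves the Claim.

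\medskip\noindent\textbf{Case 1: all predecessors converge to $e_1$.} By Lemma~\ref{lem:rates}(i) and compactness of the temperature range, $\mu\le\mu_*-c$. By \eqref{eq:ratio}, either $\varrho$ is bounded or it eventually grows exponentially.

At most one solution has bounded $\varrho$. Indeed, the difference $\Delta$ of two of them satisfies $\Delta'=(-\mu+o(1))\Delta$, so $|\Delta|/\eps$ would be unbounded. For all other solutions $1/\varrho$ is integrable, and by the Claim all but two of them have $v\to0$. For these, $v'/v=-\mu+o(1)$ and $\eps=o(|v|)$. The statement holds with $|v|$ in place of $\eps$ and $\mu=\mu(1,k-1;q)$ in place of $\mu_*$.

\medskip\noindent\textbf{Case 2: some predecessor converges to $-e_1$.} We first check that $\mu\ge\mu_*+c$. If only this pole is occupied, then $\mu=1-\rho/k$ and $\mu_*=1-\rho$. Otherwise $\mu_*\le\mu(1,1;q)$, and token $k$ has type $(p,n)$ with $p\ge2$ and $p+n<L_\star$. So either $n\le p$, or $(p,n)=(2,3)$ and $\rho\ge2/3$. Lemma~\ref{lem:rates}(ii),(iii) gives $\mu>\mu(1,1;q)$ for all $q\in(0,1)$, and compactness makes the gap uniform.

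Fix a large level $R$. When $\varrho=R$ we have $|v|=R\eps\to0$, so \eqref{eq:ratio} gives $\varrho'<0$ at that level for all large $t$. Hence either $\varrho$ is bounded or $\varrho\to\infty$. In the first case the statement holds with the same $\eps$. In the second case, integrating \eqref{eq:ratio} gives $\int^tv^2\ge ct$ for large $t$, whereas $\int^t\varrho^{-1}=o(t)$. By the Claim this happens for at most two solutions.

Fubini's theorem completes the induction.
\end{proof}

\section{Trapping by a Periodic Schedule}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $N=L-2>2-\rho$, and give the first $L-1$ tokens the word $(+)(-)(+)^{N-1}$. Then $N_+=N$ and $N_-=1$. Each of these tokens has $n\le p$, so its rate \eqref{eq:mu} is positive for all $\beta\ge0$, because $\rho<0$. Write $F(\beta,y)$ for $F(\beta,y,\rho)$.

\emph{Step 1: a stable zero of the averaged field.} We have
\[
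F(0,y)=\frac{(1-\rho)y+N-1}{N+2}>0\qquad(|y|\le1).
\]
Let $y_B=-1+1/B$. At $(\beta,y)=(B,y_B)$, the three probabilities in the proof of Lemma~\ref{lem:mono} tend to $(1,e,0)/(1+e)$ as $B\to\infty$. By \eqref{eq:cov},
\[
F(B,y_B)\to-\frac{1+(1-\rho)e}{1+e}<0,\qquad
\frac{\partial_yF(B,y_B)}{B}\to\frac{\rho e}{(1+e)^2}<0 .
\]
Choose $\vartheta\in(0,1)$ so that $(1-\vartheta)F(0,\cdot)+\vartheta F(B,\cdot)$ vanishes at $y_B$. The weight $\vartheta$ has a positive limit as $B\to\infty$. For large $B$, this zero therefore has negative slope.

Take a smooth $1$-periodic function $b_0>0$, bounded by $B$, that is close in $L^1$ to a step function equal to $B$ on a fraction $\vartheta$ of the period and to $0$ elsewhere. Then $\bar F=\int_0^1F(b_0(\tau),\cdot)\,d\tau$ is $C^1$-close to the combination above. It has a zero $y_0\in(-1,0)$ with $\bar F'(y_0)<0$.

\emph{Step 2: averaging.} Average the full vector field \eqref{eq:model} over one period of $b_0$. The averaged field has an equilibrium $X_0$ with the earlier tokens at their poles and $x_L=y_0e_1+\sqrt{1-y_0^2}\,e_2$. Its Jacobian there is block triangular. The eigenvalues are the averages of $-\mu_k-\bar a_{kk}(\rho-\lambda_i)$ for $k<L$ and $i\ge2$, the number $(1-y_0^2)\bar F'(y_0)$, and the averages of $a(\lambda_i-\rho)$ for $i\ge3$. All are negative.

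Set $\beta(t)=b_0(t/\eps)$. In a product chart around $X_0$, the period map has the form $X\mapsto X+\eps\mathcal R(X,\eps)$, where $\mathcal R$ is smooth and $\mathcal R(\cdot,0)$ is the averaged field. The implicit function theorem gives a locally unique fixed point $X_\eps\to X_0$. The same uniqueness, applied to the first $L-1$ tokens, shows that they are exactly at their poles in $X_\eps$.

For small $\eps>0$, the derivative $I+\eps D\mathcal R$ has spectral radius below one. So $X_\eps$ attracts an open set. Its periodic orbit stays within $O(\eps)$ of $X_0$, and hence its last token stays away from both poles.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:forget}
Let $0<\mu_0<\mu'$. Suppose that $S(T)\le T$ and $S'=\mu_0$ on $[T,T']$. Let $w\ge0$ be Lipschitz, with $w'\le-\mu'w+C_1e^{-S}$ almost everywhere on that interval, and put $C_2=C_1/(\mu'-\mu_0)$. Then
\[
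w(t)\le w(T)e^{-\mu'(t-T)}+C_2e^{-S(t)}\qquad(T\le t\le T').
\]
If also $t\ge T+T/(\mu'-\mu_0)$, then $w(t)\le(w(T)+C_2)e^{-S(t)}$.
\end{lemma}

\begin{proof}
Integrate $(we^S)'\le-(\mu'-\mu_0)we^S+C_1$. For the second assertion, use $S(T)\le T\le(\mu'-\mu_0)(t-T)$.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $x(t)$ be a $C^1$ curve of bounded speed in a compact manifold. Let $\Lambda$ be a $C^1$ function, and let $\Pi\ge0$ be continuous with finitely many zeros. If $(\Lambda\circ x)'\ge\Pi(x)-o(1)$, then $x(t)$ converges to a zero of $\Pi$.
\end{lemma}

\begin{proof}
On all but finitely many level sets of $\Lambda$, the function $\Pi$ is bounded below by a positive constant. At large times such a level can only be crossed upward. Hence $\Lambda(x(t))$ converges, and $\int_t^{t+1}\Pi(x)\to0$. By uniform continuity, $\Pi(x(t))\to0$. The limit set of $x$ is connected and contained in a finite set, so it is a single point.
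\end{proof}

\end{document}
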